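\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nz}[1]{\|#1\|_{\Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Existence of Exact Synthetic Data for One-Shot Summaries of Any Fixed Order via Lossless Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When covariates are binary, the summaries shared in one-shot federated learning are marginal tables. This study asks when such a table, possibly perturbed for privacy, is exactly the table of a binary dataset. Consider a hierarchical family of $N$ margins of fixed maximal order $k$ on $p$ covariates, with each covariate in at most $D$ margins. Every fractional dataset that contains $C_kD\log p$ neutral records, whose entries all equal one half, can be replaced by a binary dataset of the same size in which each count is rounded up or down as prescribed. For all margins up to order $k\ge2$, the resulting number $p^{k-1}\log p$ is optimal up to a factor depending on $k$. With enough neutral records, the same holds with high probability after Gaussian perturbation. This gives differentially private synthetic data that reproduce the rounded output of the Gaussian mechanism exactly. An integer table is also realizable whenever the linear relaxation of the reconstruction problem has a solution that spreads the mass of $C_k\sqrt{ND}\log p$ records uniformly. For pairwise margins and a fixed uniform fraction, order $p\log p$ records suffice, which is again optimal. These are existence results, and no polynomial-time algorithm is claimed.
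\end{abstract}

\section{Introduction}

Whether a shared summary is consistent with some set of patient records is a basic question for both disclosure control and data synthesis. For example, suppose that a site with four patients reports the following Gram matrix for four $0$--$1$ covariates:
\[
\begin{pmatrix}2&1&1&1\\1&2&1&1\\1&1&2&1\\1&1&1&2\end{pmatrix}.
\]
These integers are the expected counts when all covariates are independent fair coins. However, no such dataset exists, because any four distinct pairs of patients include two disjoint pairs. If the sample size and all counts are doubled, a fractional factorial design is a solution. The obstruction is therefore a small-sample effect, and the question is how many records remove it.

One-shot federated learning fits linear mixed models (LMMs) from a single release of site-level cross-products (Luo et al., 2022). Limpoco et al.\ (2025) convert these summaries into pseudo-data, in which binary covariates become real-valued. Hanada et al.\ (2026) observed that the summaries of a small site can determine its binary records. They added Gaussian noise, and measured the remaining risk by rounding the noisy matrix and solving a $0$--$1$ feasibility problem. Their analysis leaves open when this problem has a solution, and what a solution says about the patients. Moreover, a model with interactions shares margins of order three and higher.

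The same problem arises in the private release of contingency tables. Barak et al.\ (2007) restore consistency by linear programming and rounding, which changes the noisy table. Aydore et al.\ (2021) fit a dataset with fractional entries, whose independent rounding adds errors of order $\sqrt n$ for $n$ records. The Gram--Schmidt walk of Bansal et al.\ (2018) reduces such errors, but its guarantee grows polynomially with the number $p$ of covariates. Boedihardjo et al.\ (2022) match margins exactly using real weights on more points than there are margins. Exact unweighted solutions have been studied mainly for the uniform table. Kuperberg et al.\ (2017) obtain them when the number of records is a sufficiently large power of the number of margins. For pairwise margins, the local limit theorem of de Launey and Levin (2010) was extended down to order $p^3$ records by Davis (2026). Algebraic orthogonal arrays are smaller, but they realize only special tables.

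This study makes three contributions, each for margins of fixed maximal order $k$.
(i) Any fractional dataset with $C_kD\log p$ neutral records can be rounded without loss, where $D$ is the largest number of margins involving one covariate. For all margins up to order $k\ge2$, this number is of order $p^{k-1}\log p$, well below the number of equations, and a matching lower bound is proved.
(ii) The linear relaxation of the $0$--$1$ problem is shown to be exact for integer tables at a stated distance from its boundary. The required sample size has optimal order for pairwise margins, and is within a factor $O(\sqrt p)$ of optimal for complete families of higher order.
(iii) With additional neutral records, the rounding tolerates random noise. This yields private synthetic data with exactly the released margins, and limits what a feasible solution can certify about individuals.

The proof combines several known ideas. Setting records aside to correct errors follows the absorption method (R\"odl et al., 2006), and rounding one binary digit at a time is due to Lov\'asz et al.\ (1986). Fourier analysis of random linear systems in signs appears in Hoberg and Rothvoss (2019) and Franks and Saks (2020). Those systems have independent coefficient vectors. Here, each solved covariate becomes part of the coefficients of the next system. The main new step is to draw exact solutions from a sub-Gaussian distribution, and to show that this keeps the later systems solvable.

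Section 2 expresses the summaries as marginal tables, and Section 3 outlines the rounding procedure. Section 4 states the theorems. Section 5 applies them to data release, and Section 6 concludes. The proofs are in the Appendix.

\section{One-shot summaries as marginal tables}

\subsection{LMMs with binary covariates and interactions}

Consider one site with $n$ patients and $p\ge2$ binary covariates, coded from now on as $\pm1$. A \emph{dataset} is a matrix $X\in\{\pm1\}^{n\times p}$, and a \emph{fractional dataset} is a matrix $Z\in[-1,1]^{n\times p}$. A row is \emph{neutral} if it is zero, which corresponds to one half in the $0$--$1$ coding.

Let $\cS$ be a family of nonempty subsets of $[p]=\{1,\dots,p\}$. It is \emph{hierarchical of order $k$} if it contains all singletons, is closed under taking nonempty subsets, and has no member of size above $k$. It is \emph{complete} if it contains every nonempty set of size at most $k$. Put
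\[
N=|\cS|,\qquad D=\max_j|\{S\in\cS:j\in S\}|.
\]
With $z^S=\prod_{j\in S}z_j$, the \emph{table} of a matrix $Z$ with rows $z_i$ is
\[
F(Z)=\Bigl(\sum_{i=1}^n z_i^S\Bigr)_{S\in\cS}.
\]

The Gram matrix of an LMM design with an intercept and main effects is determined by a table of order two. Pairwise interactions require order up to four. If $F(X^*)=F(X)$, the two design matrices differ by an orthogonal matrix $O$ that fixes the intercept. For any outcome $y$, the data $(X^*,Oy)$ and $(X,y)$ then have the same site-level summaries. By Theorem 1 of Hanada et al.\ (2026), they give the same likelihood, restricted likelihood, and CR0 cluster-robust variance.

\subsection{Integral tables and the linear relaxation}

\begin{definition}
The counts of a table $M\in\R^{\cS}$ at sample size $n$ are
\[
2^{-|S|}\Bigl(n+\sum_{\emptyset\ne T\subseteq S}M_T\Bigr),\qquad S\in\cS.
\]
The table is $n$-integral if all counts are integers. It is $n$-realizable if it equals $F(X)$ for a dataset $X$ with $n$ rows.
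\end{definition}

For a dataset, the count of $S$ is the number of patients positive on all of $S$. Thus realizable tables are integral. Changing each count by at most one changes each $M_S$ by at most $3^k$. Write $[M]_n$ for the table obtained by rounding each count to a nearest integer.

Let $\chi(x)=(x^S)_{S\in\cS}$, and let $\cP$ be the convex hull of $\{\chi(x):x\in\{\pm1\}^p\}$. The linear relaxation of the $0$--$1$ problem allows real multiplicities of covariate patterns, so it is feasible exactly when $M\in n\cP$. The uniform distribution has table zero. Hence $M\in(n-m)\cP$ means that some relaxed solution spreads the mass of $m$ records uniformly.

\section{Proposed lossless rounding procedure}

The table is linear in each column separately, and one column enters at most $D$ equations. The procedure therefore treats one column at a time. It sets aside $m$ neutral rows, called the \emph{reserve}, and makes two passes.

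The first pass fills the reserve with $\delta W$, where $W$ is a random sign matrix with $F(W)=0$ and $\delta$ is a small constant. The table is unchanged, but each reserve column can now influence every margin that contains it.

The second pass rounds column $j$ of the other rows by the Gram--Schmidt walk. It then replaces column $j$ of the reserve by signs that cancel the error. Margins that involve later covariates are corrected up to a constant. Margins whose last covariate is $j$ receive their final integer counts.

\section{Finite-sample theory}

The Euclidean norm is denoted by $|\cdot|$ and the operator norm by $\|\cdot\|$. A random vector $e$ is \emph{$K$-sub-Gaussian} if $Ee^{\langle h,e\rangle}\le e^{K|h|^2/2}$ for all $h$. Distances between tables are measured by
\[
\|\Delta\|_*^2=\max_j\sum_{l:\{j,l\}\in\cS}\ \sum_{S\ni l}\Delta_S^2,
\]
where $l=j$ is included. This norm satisfies $\|\Delta\|_*\le\min(\sqrt k\,|\Delta|,\,D\|\Delta\|_\infty)$. Three conditions are used.
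\begin{enumerate}
\item[(A1)] Margins: $\cS$ is hierarchical of order $k$.
\item[(A2)] Reserve: $Z\in[-1,1]^{n\times p}$ has at least $m$ neutral rows.
\item[(A3)] Noise: $\xi\in\R^{\cS}$ is random, and its $j$th block $(\xi_S:\max S=j)$ is $\sigma^2$-sub-Gaussian given the preceding blocks.
\end{enumerate}
The other rows of $Z$ are arbitrary, as is their number. Condition (A3) includes $\xi=0$ and independent $N(0,\sigma^2)$ entries.

\begin{theorem}[Lossless rounding]\label{th-main}
There are $C,c>0$, depending only on $k$, with the following property. Assume (A1)--(A3) and
\begin{equation}\label{eq-size}
m\ge C\Bigl(1+\frac{\sigma^2}{m}\Bigr)D\log(mp).
\end{equation}
Then, with probability at least $1-1/(mp)$, every $n$-integral table $M$ with $\|M-F(Z)-\xi\|_*\le cm$ is $n$-realizable.
\end{theorem}

For $\xi=0$ the statement is deterministic. Since $D\le p^k$, condition \eqref{eq-size} then follows from $m\ge C_kD\log p$. In particular, each count of $Z$ may be rounded up or down at will, and a single dataset attains all the chosen values. For the complete family, the size of the reserve cannot be reduced by more than a constant factor.

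\begin{theorem}[Lower bound]\label{th-lower}
Let $\cS$ be complete of order $k$, where $2\le k\le p$. There are $C,c>0$, depending only on $k$, such that for every $n\ge4CD$ some $Z\in[-1,1]^{n\times p}$ with at most $CD$ non-neutral rows satisfies
\[
\min_{X\in\{\pm1\}^{n\times p}}\|F(X)-F(Z)\|_\infty\ge c\sqrt D\;2^{-np/N}.
\]
Moreover, $[F(Z)]_n\in(n/2)\cP$. For fixed $k$ and $\eta>0$ and large $p$, this integral table is not $n$-realizable if
\[
n\le(1-\eta)\frac{k-1}{2\cdot k!}\,p^{k-1}\log_2p.
\]
\end{theorem}

The next result assumes only a solution of the linear relaxation.

\begin{theorem}[Exactness of the linear relaxation]\label{th-lp}
\leavevmode
\begin{enumerate}
\item[(a)] Assume (A1) and $n\ge m\ge C\sqrt{ND}\log p$, where $C$ depends only on $k$. Then every $n$-integral table in $(n-m)\cP$ is $n$-realizable.
\item[(b)] Let $\cS$ be complete of order two, $0<\eta\le1/2$, $n\ge2$, and $n\ge C\eta^{-3}p\log n$, where $C$ is absolute. Then every $n$-integral table in $(1-\eta)n\cP$ is $n$-realizable.
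\end{enumerate}
\end{theorem}

For the complete family, part (a) requires order $p^{k-1/2}\log p$ records, which is less than the dimension of $\cP$ for large $p$. By Theorem \ref{th-lower}, the order $p\log p$ in part (b) is optimal for fixed $\eta$.

\section{Application to multi-site data release}

The first consequence concerns $\mu$-Gaussian differential privacy (Dong et al., 2022) under replacement of one record.

\begin{corollary}[Exact private synthetic data]\label{co-dp}
Assume (A1). Let $\xi$ have independent $N(0,\sigma^2)$ entries with $\sigma=2\sqrt N/\mu$, and let $m$ satisfy \eqref{eq-size}. There is a $\mu$-Gaussian differentially private mechanism that maps every dataset $X$ with $n$ rows to a dataset $X^*$ with $n+m$ rows such that
\[
P\bigl(F(X^*)=[F(X)+\xi]_{n+m}\bigr)\ge1-1/(mp).
\]
\end{corollary}

Apart from a public number of extra records, consistency thus costs at most $3^k$ per table entry. For $\mu\le1$, one can take $m$ of order $D\log p+\mu^{-1}\sqrt{ND\log(p/\mu)}$, regardless of $n$.

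The second consequence concerns the fair-coin design used in the reconstruction experiment of Hanada et al.\ (2026).

\begin{corollary}[An unrelated cohort fits the same summary]\label{co-cohort}
Assume (A1). Let $X$ and $X'$ be independent uniform datasets with $n$ and $n-m$ rows, where $1\le m\le n$ and $m^2\ge C_knD\log(np)$. With probability at least $1-2/(mp)$, one can append $m$ rows to $X'$ so that its table becomes exactly $F(X)$.
\end{corollary}

For example, once $n$ is a large multiple of $D\log p$, the $0$--$1$ problem typically has a solution in which 99\% of the records are independent of the site. This does not make the exact summary private, because statistical membership tests may still succeed (Dwork et al., 2015).

\section{Conclusion}

A reserve of order $D\log p$ neutral records removes every obstruction to rounding other than integrality of the counts. This holds for all hierarchical families of fixed order, and the order is optimal for complete families with $k\ge2$.

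Three limitations remain. First, the construction conditions on rare events and is not efficient. If one-way functions exist, Corollary \ref{co-dp} has no polynomial-time version for all datasets (Ullman and Vadhan, 2011). Second, the constants are large, so the theorems do not apply to sites with only a few patients. Third, for $k\ge3$ a factor $\sqrt p$ separates Theorem \ref{th-lp}(a) from the lower bound.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aydore, S., Brown, W., Kearns, M., Kenthapadi, K., Melis, L., Roth, A., and Siva, A. (2021). Differentially private query release through adaptive projection. \emph{ICML}.
\item Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2018). The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{STOC}. arXiv:1708.01079.
\item Barak, B., Chaudhuri, K., Dwork, C., Kale, S., McSherry, F., and Talwar, K. (2007). Privacy, accuracy, and consistency too: a holistic solution to contingency table release. \emph{PODS}.
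\item Boedihardjo, M., Strohmer, T., and Vershynin, R. (2022). Private sampling: a noiseless approach for generating differentially private synthetic data. \emph{SIAM J. Math. Data Sci.}, 4.
\item Davis, D. (2026). Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013.
\item de Launey, W., and Levin, D. A. (2010). A Fourier-analytic approach to counting partial Hadamard matrices. \emph{Cryptogr. Commun.}, 2.
\item Derezi\'nski, M., and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19.
\item Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84.
\item Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{FOCS}.
\item Franks, C., and Saks, M. (2020). On the discrepancy of random matrices with many columns. \emph{Random Structures Algorithms}, 57.
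\item Hanada, K., Shimokawa, T., and Maruo, K. (2026). Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410.
\item Hoberg, R., and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. \emph{SODA}.
\item Kuperberg, G., Lovett, S., and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.}, 27.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
\item Limpoco, M. A. A., Faes, C., and Hens, N. (2025). Linear mixed modelling of federated data when only the mean, covariance, and sample size are available. \emph{Stat. Med.}, 44. arXiv:2407.20796.
\item Liu, Y. P., Sah, A., and Sawhney, M. (2022). A Gaussian fixed point random walk. \emph{ITCS}.
\item Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7.
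\item Luo, C., et al.\ (2022). DLMM as a lossless one-shot algorithm for collaborative multi-site distributed linear mixed models. \emph{Nat. Commun.}, 13.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166.
\item R\"odl, V., Ruci\'nski, A., and Szemer\'edi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combin. Probab. Comput.}, 15.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\item Ullman, J., and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. \emph{TCC}.
\item van Handel, R. (2025). On the subgaussian comparison theorem. arXiv preprint.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
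\end{list}}

\appendix
\section{Proofs}

Throughout, $C$ and $c$ are positive constants that depend only on $k$ and may change from line to line.

\subsection{Auxiliary results}

\begin{lemma}[Theorem 1.3 in Bansal et al., 2018]\label{lem-gsw}
For vectors $v_i$ with $|v_i|\le1$ and numbers $z_i\in[-1,1]$, there are random signs $x_i$ such that $\sum_i(x_i-z_i)v_i$ is $40$-sub-Gaussian.
\end{lemma}

\begin{lemma}[Bonami's lemma; Section 9.1 in O'Donnell, 2014]\label{lem-bonami}
Let $f$ be a multilinear polynomial of degree at most $k$ in independent variables that are uniform on $\{\pm1\}$ or on $[-1,1]$. Then $Ef^4\le9^k(Ef^2)^2$.
\end{lemma}

\begin{lemma}\label{lem-matrix}
If $e$ is $K$-sub-Gaussian and $B,H_1,\dots,H_m$ are symmetric matrices, then
\[
E\tr\exp\Bigl(B+\sum_ie_iH_i\Bigr)\le\tr\exp\Bigl(B+CK\sum_iH_i^2\Bigr).
\]
\end{lemma}

\begin{proof}
Assume $K=1$. For a standard Gaussian vector $G$ in place of $e$, this is Corollary 3.3 and Lemma 4.3 of Tropp (2012). The trace exponential is convex, so it suffices to show that $Ef(e)\le Ef(CG)$ for convex $f$. This comparison is stated by van Handel (2025), and a derivation is included for completeness.

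Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) gives, for bounded $T\ni0$,
\[
P\Bigl(\sup_{t\in T}\langle t,e\rangle>CE\sup_{t\in T}\langle t,G\rangle+Cs\sup_{t\in T}|t|\Bigr)\le2e^{-s^2}.
\]
Let $Q\ni0$ be closed and convex, with $u=P(G\notin Q)\in(0,1/4]$. Every half-space containing $Q$ has Gaussian measure at least $1-u$. Hence the polar set $T$ of $Q$ has radius at most $C/\sqrt{\log(1/u)}$. The variable $\sup_T\langle t,G\rangle$ has median at most one, and so has mean at most $C$ by Gaussian concentration. Thus $P(e/C\notin Q)\le4u$, and this is trivial for other $u$.

Both vectors are centered, so we may subtract an affine function and assume $f\ge f(0)=0$. Integration over the level sets of $f$ gives $Ef(e/C)\le4Ef(G)\le Ef(4G)$.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

\paragraph{Integer-valued polynomials}
Let $\cT$ be a nonempty family of subsets of a finite set $V$. Assume that it is closed under taking subsets and has at most $D$ members, each of size at most $k$. Identify $\theta\in\R^{\cT}$ with the polynomial $\theta(a)=\sum_T\theta_Ta^T$ on $\{\pm1\}^V$, and let $\cL$ be the lattice of integer-valued polynomials. By M\"obius inversion, $\cL$ has the basis
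\[
\pi_T(a)=\prod_{l\in T}\frac{1+a_l}2,\qquad T\in\cT.
\]
It contains $\Z^{\cT}$, and its nonzero elements have norm at least $2^{-k}$. Let $\Lambda$ be the dual lattice, and write $\nz t=\dist(t,\Z)$.

\begin{lemma}\label{lem-integer}
For uniform $a$, $E\nz{\theta(a)}^2\ge c_0\min\{1,\dist(\theta,\cL)^2\}$, where $c_0>0$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $a'$ be an independent copy of $a$, and put $y=(a-a')/2$. We first show that every finite real array $(u_{bl})$ satisfies
\begin{equation}\label{eq-array}
E\min\Bigl\{1,\sum_b\Bigl\|\sum_lu_{bl}y_l\Bigr\|_{\Z}^2\Bigr\}\ge c\min\Bigl\{1,\sum_{b,l}\nz{u_{bl}}^2\Bigr\}.
\end{equation}
Since $y$ is integer-valued, assume $|u_{bl}|\le1/2$. Let $Y_b$ be the $b$th summand on the left, and let $s_b=\sum_lu_{bl}^2$. Then
\[
E\cos\Bigl(2\pi\sum_lu_{bl}y_l\Bigr)=\prod_l\cos^2(\pi u_{bl})\le e^{-4s_b},
\]
so $EY_b\ge c\min(1,s_b)$. This proves \eqref{eq-array} if some $s_b\ge1$. Otherwise $E\sum Y_b\ge c\sum s_b$, while $(EY_b^2)^{1/2}\le Cs_b$. The Minkowski and Paley--Zygmund inequalities then give \eqref{eq-array}.

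The lemma is proved by induction on the degree $s$, the case $s=0$ being immediate. Put $\eta=E\nz{\theta(a)}^2$. We may assume that $\eta$ is below a small constant. Partition $V$ into $s$ blocks, and call $T$ transversal if it has one element in each block. By averaging, some partition gives transversal sets at least a fraction $s^{-s}$ of $\sum_{|T|=s}\nz{2^s\theta_T}^2$.

Consider the $2^s$ points that agree with $a$ or with $a'$ on each block. Each is uniform, and the alternating sum of $\theta$ over them is
\[
Q(y)=\sum_{T\text{ transversal}}2^s\theta_Ty^T.
\]
Therefore $E\nz{Q(y)}^2\le4^s\eta$. Applying \eqref{eq-array} to the blocks in turn gives $\sum_{|T|=s}\nz{2^s\theta_T}^2\le C\eta$. After an integer combination of the $\pi_T$ is subtracted, the part of degree $s$ has squared norm at most $C\eta$. Deleting that part leaves a polynomial $\theta'$ of lower degree with $E\nz{\theta'(a)}^2\le C\eta$, to which the induction hypothesis applies.
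\end{proof}

\paragraph{Regular matrices}
For $A\in\{\pm1\}^{m\times V}$ with rows $a_i$, define the feature matrix $\Phi=(a_i^T)_{i\le m,\,T\in\cT}$. Let $\Phi_J$ consist of its rows in $J$, and put $C_0=2\cdot9^k+2$. Call $A$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\|\Phi^\top\Phi-mI\|\le\varepsilon m$;
\item[(R2)] $\|\Phi_J\|^2\le C_0m(\sqrt{|J|/m}+\varepsilon)$ for all $J\subseteq[m]$;
\item[(R3)] $\sum_i\nz{\theta(a_i)}^2\ge m\bigl(c_0\min\{1,\dist(\theta,\cL)^2\}-\varepsilon\bigr)$ for all $\theta$.
\end{enumerate}
Here $\varepsilon=\varepsilon(k)$ is a small constant, fixed in the proof of Lemma \ref{lem-sign}.

There is $c_1=c_1(k)\in(0,1)$ such that, for all small $\varepsilon$, a regular matrix satisfies the following for all $\theta$ and all $|J|\le c_1m$:
\begin{align}
\sum_{i\notin J}\theta(a_i)^2&\ge m|\theta|^2/2,\label{eq-e1}\\
\sum_{i\notin J}\nz{\theta(a_i)}^2&\ge c_1m\min\{1,\dist(\theta,\cL)^2\},\label{eq-e2}\\
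\sum_i|\theta(a_i)|&\ge c_1m|\theta|.\label{eq-e3}
\end{align}
Indeed, (R1) and (R2) give \eqref{eq-e1} for $|J|\le2\alpha m$, where $\alpha=1/(32C_0^2)$. For \eqref{eq-e2}, translate $\theta$ by $\cL$ so that $|\theta|=\dist(\theta,\cL)$. If $|\theta|^2>\alpha/8$, use (R3). Otherwise at most $\alpha m$ rows have $|\theta(a_i)|>1/2$, and \eqref{eq-e1} applies after these are added to $J$. For \eqref{eq-e3}, apply \eqref{eq-e1} with $J=\{i:\theta(a_i)^2>2|\theta|^2/\alpha\}$.

Two consequences are needed. By \eqref{eq-e2}, the lattice $\Phi^\top\Z^m$ has dual $\cL$, so it equals $\Lambda$. By \eqref{eq-e3} and duality,
\begin{equation}\label{eq-box}
\text{every }b\in\R^{\cT}\text{ equals }\Phi^\top\beta\text{ for some }\beta\text{ with }\|\beta\|_\infty\le|b|/(c_1m).
\end{equation}
Fix $\delta=c_1/100$. The next two lemmas assume that $A$ is regular and $m\ge CD\log(2m)$ for a large $C$.

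\begin{lemma}[Exact signing]\label{lem-sign}
Let $v$ have independent coordinates, each of one of three types: a uniform sign; lazy, meaning $\pm2$ with probability $\delta/2$ each and zero otherwise; or identically zero. Suppose that at most $c_1m$ coordinates have the last type, and that $\Phi^\top v\in2\Lambda$ always. Then $P(\Phi^\top v=0)\ge cm^{-D}$, and $v$ is $C$-sub-Gaussian given this event.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the Voronoi cell of $\cL$, which has volume $|\mathcal V|\le1$. Put $t_i=\pi\theta(a_i)$. The characteristic function $\phi_i(t)$ of $v_i$ is $\cos t$, $1-2\delta\sin^2t$, or $1$. Fourier inversion gives
\begin{equation}\label{eq-fourier}
E\bigl[e^{\langle h,v\rangle}1\{\Phi^\top v=0\}\bigr]=\frac1{|\mathcal V|}\int_{\mathcal V}\prod_i\phi_i(t_i-\mathrm ih_i)\,d\theta.
\end{equation}
For the last two types, put $\psi_i=\phi_i$. For the first, let $\psi_i$ be a fixed smooth, even, $\pi$-periodic function that equals $\cos t$ on $[-\pi/4,\pi/4]$ and lies between $\max(1/2,|\cos t|)$ and $3/4$ on $[\pi/4,3\pi/4]$. Then $\psi_i(t)\ge\max(1/2,|\phi_i(t)|,e^{-Ct^2})$. For the first two types, also $\psi_i(t)\le\exp(-8\delta\nz{t/\pi}^2)$. Since $v_i$ is symmetric and $|v_i|\le2$,
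\begin{equation}\label{eq-shift}
|\phi_i(t-\mathrm ih)|^2\le(|\phi_i(t)|+\cosh2h-1)^2+\sinh^22h\le\psi_i(t)^2e^{Ch^2}.
\end{equation}

Let $\Psi(\theta)=\prod_i\psi_i(t_i)$ and $I_0=\int_{\mathcal V}\Psi$, and let $\nu$ have density $\Psi/I_0$ on $\mathcal V$. By (R1), $\Psi\ge c$ when $|\theta|\le m^{-1/2}$. Hence $I_0\ge cm^{-D}$. Let $\mathcal B$ be the centered ball of radius $r\le2^{-k-1}$, a constant chosen next. By \eqref{eq-e2}, $\Psi\le e^{-8\delta c_1r^2m}$ on $\mathcal V\setminus\mathcal B$. Thus $\nu(\mathcal B)\ge0.9$.

The numbers $w_i=-(\log\psi_i)''(t_i)$ are bounded below by an absolute constant $-C_1$. They vanish for the last type, and are at least $\delta$ for the other types when $|t_i|\le\pi/8$. For $\theta\in\mathcal B$, the set $J=\{i:|t_i|>\pi/8\}$ has size at most $128r^2m$. By \eqref{eq-e1} and (R2),
\[
-\nabla^2\log\Psi=\pi^2\Phi^\top\operatorname{diag}(w)\Phi\succeq\pi^2\bigl\{\delta m/2-(C_1+\delta)\|\Phi_J\|^2\bigr\}I\succeq\delta mI,
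\]
once $r$ and $\varepsilon$ are small enough. This fixes both constants.

Given $\mathcal B$, the law $\nu$ is therefore symmetric and $\delta m$-strongly log-concave. Such a law is $(\delta m)^{-1}$-sub-Gaussian (Ledoux, 2001, Chapters 2 and 5). Each row of $\Phi$ has squared norm at most $D$, so
\[
\nu\bigl(\max_i|t_i|>\pi/4\bigm|\mathcal B\bigr)\le2me^{-\delta m/(32D)}\le0.1.
\]
Thus $\prod_i\phi_i(t_i)=\Psi$ on a set of $\nu$-measure at least $0.8$, and its modulus is at most $\Psi$ elsewhere. At $h=0$, the integral in \eqref{eq-fourier} is consequently at least $0.6I_0$. This proves the first claim.

By \eqref{eq-shift}, the conditional moment generating function is at most $2e^{C|h|^2}$, which suffices for $|h|\ge1$. For $s=|h|<1$, use the symmetry of the conditional law and the inequality $\cosh x\le1+s^2\cosh(x/s)$.
\end{proof}

\begin{lemma}[Exact rounding of one column]\label{lem-column}
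Let $\|z\|_\infty\le2\delta$ and $\Phi^\top(\one+z)/2\in\Lambda$. There is a random $x\in[-1,1]^m$ such that $\Phi^\top x=\Phi^\top z$, the vector $x-z$ is $C$-sub-Gaussian, and $P(x\notin\{\pm1\}^m)\le e^{-cm}$.
\end{lemma}

\begin{proof}
Since $\Phi^\top\Z^m=\Lambda$, the vector $\zeta=(\one+z)/2$ is an integer vector plus a real combination of integer vectors in $\ker\Phi^\top$. Round the coefficients randomly and without bias to adjacent multiples of $2^{-L}$. Take $L$ so large that the result $\zeta^L$ always satisfies $|\zeta^L-\zeta|\le\delta$.

For $t=L,\dots,1$, suppose that $\zeta^t\in[0,1]^m\cap2^{-t}\Z^m$ and $\Phi^\top\zeta^t=\Phi^\top\zeta$. Call $i$ frozen if $\zeta_i^t\in\{0,1\}$, and stop if more than $c_1m$ coordinates are frozen. Otherwise, let $v_i$ be zero if $i$ is frozen, a uniform sign if $2^t\zeta_i^t$ is odd, and lazy in the remaining case. Then $v\equiv2^t\zeta^t$ modulo $2$, so $\Phi^\top v\in2\Lambda$. Draw $v$ conditionally on $\Phi^\top v=0$ and put $\zeta^{t-1}=\zeta^t+2^{-t}v$. This vector lies in $[0,1]^m\cap2^{-(t-1)}\Z^m$.

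Let $(\one+x)/2$ be the last vector obtained. By Lemma \ref{lem-sign} and $\sum_t4^{-t}<1$, the vector $x-z$ is $C$-sub-Gaussian. Unless the process stops early, $x$ is a sign vector.

To bound the probability of stopping, let $U_t=\sum_i|\zeta_i^t-1/2|$, so that $U_L\le2\delta m$. For $t\ge2$, a coordinate with $2^t\zeta_i^t$ odd cannot cross $1/2$. Hence $U_{t-1}-U_t\le2^{-t}R_t$, where
\[
R_t=\sum_{i\text{ of sign type}}\operatorname{sign}(\zeta_i^t-1/2)\,v_i+\sum_{i\text{ lazy}}|v_i|\le2m.
\]
Before conditioning, $R_t$ has mean at most $2\delta m$. Hoeffding's inequality and Lemma \ref{lem-sign} show that $R_t>4\delta m$ has conditional probability at most $Cm^De^{-cm}$. Apply this for $2\le t\le\log_2m$. The larger values of $t$ contribute at most $4$ in total. With probability at least $1-e^{-cm}$, it follows that $U_t\le5\delta m$ for all $t\ge1$. At most $10\delta m<c_1m$ coordinates are then frozen.
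\end{proof}

\paragraph{Sub-Gaussian updates preserve regularity}

\begin{lemma}\label{lem-regular}
There are $\gamma,C>0$, depending only on $k$, with the following property. Let $Y^0=0,Y^1,\dots,Y^\tau$ be an adapted process in $[-1,1]^{m\times V}$. Let $l_1,\dots,l_\tau$ be fixed columns, none occurring more than twice. Let $e_t$ be adapted and conditionally $K$-sub-Gaussian, where $K\ge1$ and $m\ge CKD\log(mp)$. Let $\cE$ be an event on which
\begin{enumerate}
\item[(i)] step $t$ changes only column $l_t$, by $e_t+\beta_t$, where $\sum_t\|\beta_t\|_\infty^2\le\gamma$;
\item[(ii)] all entries of $e_t+\beta_t$ have modulus at least $\delta$, and $Y^\tau$ is a sign matrix.
\end{enumerate}
Then $P(\cE\text{ holds and }Y^\tau\text{ is not regular})\le(mp)^{-5}$.
\end{lemma}

\begin{proof}
First consider (R1). Put $\varphi(a)=(a^T)_{T\in\cT}$ and $Q(y)=E_y[\varphi(a)\varphi(a)^\top]$, where $a$ has independent signs with means $y$. The function $Q$ is multilinear. Let $G_t=\sum_iQ(Y_i^t)$, so that $G_0=mI$. On $\cE$, $G_\tau=\Phi^\top\Phi$ and
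\[
G_t-G_{t-1}=\sum_i(e_{ti}+\beta_{ti})H_{ti},\qquad H_{ti}=\partial_{l_t}Q(Y_i^{t-1}).
\]
Replace all $H_{ti}$ by zero after the first time at which $\|G_t-mI\|>\varepsilon m$.

Let $\Pi_l$ project onto the coordinates $T\ni l$. Write $\varphi(a)=u+a_lw$ with $u=(I-\Pi_l)\varphi(a)$, so that $u$ and $w$ are orthogonal and do not involve $a_l$. Then $\partial_lQ=E_y[uw^\top+wu^\top]$, and
\[
(\partial_lQ)^2\preceq E_y\bigl[|w|^2uu^\top+|u|^2ww^\top\bigr].
\]
Moreover, $E_yuu^\top=(I-\Pi_l)Q(I-\Pi_l)$ and $E_yww^\top=\Pi_lQ\Pi_l$. Up to the stopping time $G_{t-1}\preceq2mI$, and $\sum_t\Pi_{l_t}\preceq2kI$. Consequently,
\[
\sum_{t,i}H_{ti}^2\preceq2m\sum_t\bigl\{(\tr\Pi_{l_t})I+D\Pi_{l_t}\bigr\}\preceq8kmD\,I.
\]
For a unit vector $\theta$, the Cauchy--Schwarz inequality similarly gives, on $\cE$,
\[
\sum_{t,i}|\beta_{ti}\,\theta^\top H_{ti}\theta|\le4m\sum_t\|\beta_t\|_\infty|\Pi_{l_t}\theta|\le4m\sqrt{2k\gamma}\le\varepsilon m/2
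\]
for small $\gamma$. Failure of (R1) on $\cE$ therefore forces $\|\sum_{t,i}e_{ti}H_{ti}\|\ge\varepsilon m/2$. Iterating Lemma \ref{lem-matrix} gives, for real $\lambda$,
\[
E\tr\exp\Bigl(\lambda\sum_{t,i}e_{ti}H_{ti}-CK\lambda^2\sum_{t,i}H_{ti}^2\Bigr)\le D.
\]
By Markov's inequality, the failure has probability at most $2De^{-cm/(KD)}$.

Next let $g:\{\pm1\}^V\to[0,1]$, extended multilinearly, and put $\eta=\varepsilon^2/4$. Define $U_t=\sum_i(g+\eta g^2)(Y_i^t)$. At step $t$, write $g_i$ and $h_i$ for the values of $g$ and $\partial_{l_t}g$ at $Y_i^{t-1}$. On $\cE$,
\begin{align*}
U_t-U_{t-1}&\ge\sum_i(1+2\eta g_i)h_i(e_{ti}+\beta_{ti})+\eta\delta^2|h|^2\ge R_t-\frac{5|\beta_t|^2}{\eta\delta^2},\\
R_t&:=\sum_i(1+2\eta g_i)h_ie_{ti}+\tfrac12\eta\delta^2|h|^2.
\end{align*}
For $\lambda=\eta\delta^2/(9K)$, the conditional mean of $e^{-\lambda R_t}$ is at most one. Hence $\sum_tR_t\ge-\eta m$ except with probability $e^{-cm/K}$. If $\gamma\le\eta^2\delta^2/5$, the rows $a_i$ of $Y^\tau$ then satisfy
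\[
\sum_ig(a_i)\ge U_\tau-\eta m\ge m(Eg-3\eta),
\]
where $Eg$ is the uniform mean.

Apply this to $\nz{\theta(\cdot)}^2$ and $\min\{\theta(\cdot)^2,L\}/L$, for integers $1\le L\le1/\varepsilon$ and for $\theta$ in a grid of spacing $m^{-2}$ in $[-1,1]^{\cT}$. There are at most $m^{CD}$ such functions. All are Lipschitz in $\theta(a)$, so the bound extends to the whole cube with $4\eta$ in place of $3\eta$. The first class and Lemma \ref{lem-integer} give (R3), because $\Z^{\cT}\subseteq\cL$. The second class and Lemma \ref{lem-bonami} give
\[
\sum_i\min\{\theta(a_i)^2,L\}\ge m(1-9^k/L-\varepsilon),\qquad|\theta|=1.
\]
Together with (R1), this yields $\|\Phi_J\|^2\le|J|L+m(9^k/L+2\varepsilon)$. The choice $L=\lfloor\min(\sqrt{m/|J|},1/\varepsilon)\rfloor$ proves (R2).
\end{proof}

\paragraph{The two passes}

\begin{proposition}\label{pr-core}
Assume (A1)--(A3) and \eqref{eq-size}, with $m$ divisible by $2^k$. Let $\Delta$ be deterministic with $\|\Delta\|_*\le cm$. There is a random matrix $X$, defined jointly with $\xi$, that with probability at least $1-(mp)^{-2}$ is a dataset with $n$ rows and satisfies
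\[
\|F(X)-F(Z)-\Delta-\xi\|_\infty\le3^k.
\]
If $\xi=0$ and $F(Z)+\Delta$ is $n$-integral, the left side can be taken to be zero.
\end{proposition}

\begin{proof}
Choose $m$ neutral rows as the reserve. Let $\cT_j=\{S\setminus\{j\}:j\in S\in\cS\}$, a family on $V_j=\{l\ne j:\{j,l\}\in\cS\}$, and note that $|V_j|<D$. The construction halts as soon as a hypothesis of Lemma \ref{lem-column} fails or its output is not a sign vector.

\emph{First pass.} For $j=1,\dots,p$, use the family $\{T\in\cT_j:T\subseteq[j-1]\}$ and the matrix with columns $w_l$, $l\in V_j\cap[j-1]$. Apply Lemma \ref{lem-column} with $z=0$, and call its output $w_j$. The margins among earlier columns vanish, so $\frac12\sum_i\pi_T(a_i)=m2^{-|T|-1}\in\Z$. This verifies the lattice hypothesis. The resulting matrix $W$ has $F(W)=0$. Replace the reserve by $\delta W$.

\emph{Second pass.} After step $j$, let $\rho^j$ be the current table minus $F(Z)+\Delta+\xi^{\le j}$, where $\xi^{\le j}$ retains the first $j$ blocks of $\xi$. Thus $\rho^0=-\Delta$.

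At step $j$, round column $j$ outside the reserve by Lemma \ref{lem-gsw}, applied to the current row features indexed by $\cT_j$ and divided by $\sqrt D$. Then reveal block $j$ of $\xi$. These operations change $(\rho_{T\cup\{j\}})_{T\in\cT_j}$ from a predictable vector $r$ to $r-g$, where $g$ is conditionally $(40D+\sigma^2)$-sub-Gaussian.

Let $A$ have the final reserve columns $x_l$ for $l<j$ and the columns $w_l$ for $l>j$, with $l\in V_j$. Let $\Phi$ be its feature matrix for $\cT_j$, and put $\Omega=\operatorname{diag}(\delta^{|T\setminus[j]|})$. Replacing $\delta w_j$ by a vector $x$ changes the discrepancy to $\Omega(\Phi^\top x-b)$, where
\[
b=\delta\Phi^\top w_j+\Omega^{-1}(g-r).
\]
Round each number $\langle(\Phi^\top\one+b)/2,\pi_T\rangle$ to a nearest integer. This replaces $b$ by a vector $b'$ with $(\Phi^\top\one+b')/2\in\Lambda$ and $\|b'-b\|_\infty\le3^k$. By \eqref{eq-box}, choose $\beta_j$ with
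\[
\Phi^\top\beta_j=b'-b-\Omega^{-1}r,\qquad\|\beta_j\|_\infty\le C(\sqrt D+|r|)/m.
\]
Put
\[
f_j=\Phi(\Phi^\top\Phi)^{-1}\Omega^{-1}g,\qquad z=\delta w_j+f_j+\beta_j.
\]
Then $\Phi^\top z=b'$. Apply Lemma \ref{lem-column} to $z$, and let its output $x_j$ be the final reserve column.

Now $|\rho_S^j|\le3^k$ for every $S\ni j$, and the other entries of $\rho$ are unchanged. This proves the error bound if the construction finishes. It also shows that each entry of $r$ is either $-\Delta_{T\cup\{j\}}$ or at most $3^k$ in modulus. For small $c$ and large $C$ in the hypotheses, the completed steps therefore satisfy
\begin{equation}\label{eq-drift}
\sum_{l\in V_j\cup\{j\}}\|\beta_l\|_\infty^2\le\frac{C(D^2+\|\Delta\|_*^2)}{m^2}\le\min(\gamma,\delta^2/4)\quad\text{for every }j.
\end{equation}
The same bound applies to the current $\beta_j$.

Suppose that $\xi=0$ and that $F(Z)+\Delta$ is integral. Assume inductively that all margins within $[j-1]$ are exact. A real column with $\Phi^\top x=b$ would make all margins within $[j]$ exact. For $T\subseteq[j-1]$, the number $\langle(\Phi^\top\one+b)/2,\pi_T\rangle$ is thus an integer target count minus an integer count from the other rows. Rounding leaves it unchanged. Hence $b'_T=b_T$ for all such $T$, and the margins within $[j]$ are exact.

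\emph{Probability of halting.} Put $K=C(1+\sigma^2/m)$. In the first pass, $w_j$ is conditionally $K$-sub-Gaussian. In the second,
\[
x_j-\delta w_j=e_j+\beta_j,\qquad e_j=f_j+(x_j-z).
\]
By (R1) and Lemma \ref{lem-column}, $e_j$ is conditionally $K$-sub-Gaussian. To define these vectors everywhere, take $e_j=f_j$ if the construction halts because $\|z\|_\infty>2\delta$. Take them to be zero if $A$ is not regular, and after any halt.

The matrix $A$ used at any step is the end point of a process covered by Lemma \ref{lem-regular}. Each of its columns follows either $0\to w_l$ or $0\to\delta w_l\to x_l$. Let $\cE$ be the event that the step is reached. On $\cE$, all entries of the increments have modulus at least $\delta$, and \eqref{eq-drift} holds. Hence the step is reached with an irregular matrix with probability at most $(mp)^{-5}$.

For regular $A$, each coordinate of $f_j$ is $C(D+\sigma^2)D/m^2$-sub-Gaussian. Therefore
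\[
P(\|f_j\|_\infty>\delta/2)\le2me^{-cm/(KD)}\le(mp)^{-5},
\]
and otherwise $\|z\|_\infty\le2\delta$. Finally, Lemma \ref{lem-column} fails to return signs with probability at most $e^{-cm}\le(mp)^{-5}$. Summing over the $2p$ steps completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Choose a multiple $m_1$ of $2^k$ in $[m/3,m/2]$, and remove $m_1$ neutral rows. Apply Proposition \ref{pr-core} to the remaining rows, with reserve size $m_1$ and $\Delta=0$. With probability at least $1-1/(mp)$, this gives a dataset $X'$ with $n-m_1$ rows and $\|F(X')-F(Z)-\xi\|_\infty\le3^k$.

For every $M$ in the theorem, $M-F(X')$ is then $m_1$-integral, with $\|M-F(X')\|_*\le cm+3^kD$. After the constants are adjusted, the exact case of Proposition \ref{pr-core} realizes this table on the removed rows.
\end{proof}

\subsection{Proof of Theorem \ref{th-lower}}

\begin{proof}
Let $Z$ have $n_0=\lfloor CD\rfloor$ rows with independent uniform entries on $[-1,1]$, and let the other rows be neutral. Let $\Phi_j$ be the feature matrix of these $n_0$ rows for $\{T\subseteq[j-1]:|T|<k\}$. The features are orthogonal, with second moments at least $3^{-k}$.

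Oliveira (2016) shows the following for independent, identically distributed vectors in $\R^D$ whose linear forms satisfy $Ef^4\le h(Ef^2)^2$. With $C_hD$ samples, the empirical second moment matrix dominates half of its mean with probability at least $1/2$. By Lemma \ref{lem-bonami}, the event $\cE$ that $\Phi_j^\top\Phi_j\succeq cn_0I$ for all $j$ thus has probability at least $1/2$. Only $j=p$ needs to be checked, as the other matrices are principal submatrices.

The uniform density on $[-1,1]$ is at most three times the standard normal density. For Gaussian entries, block $j$ of $F(Z)$ is $N(0,\Phi_j^\top\Phi_j)$ given the preceding columns. Since $n_0p\le CN$, every fixed table $M$ therefore satisfies
\[
P\bigl(\cE,\ \|F(Z)-M\|_\infty\le t\bigr)\le3^{n_0p}(Ct/\sqrt{n_0})^N\le(C't/\sqrt D)^N.
\]
Take $t=c\sqrt D\,2^{-np/N}$. A union bound over the $2^{np}$ datasets has total below $1/2$, which proves the displayed lower bound.

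For $q(x)=\langle\theta,\chi(x)\rangle$ and uniform $x$, H\"older's inequality and Lemma \ref{lem-bonami} give $\max q\ge E|q|/2\ge3^{-k}|\theta|/2$. Hence $\cP$ contains the ball of radius $3^{-k}/2$. Now $F(Z)\in n_0\cP\subseteq(n/4)\cP$, and rounding moves it by at most $3^k\sqrt N\le3^kD$. For large $C$, it follows that $[F(Z)]_n\in(n/2)\cP$.

Finally, $N\sim p^k/k!$ and $D\asymp p^{k-1}$. In the stated range of $n$, the lower bound is at least $p^{\eta(k-1)/2-o(1)}$, which exceeds $3^k$ for large $p$.
\end{proof}

\subsection{Proof of Theorem \ref{th-lp}}

The following lemma is a variant of the Gaussian fixed point walk of Liu et al.\ (2022).

\begin{lemma}\label{lem-walk}
Let $v_1,\dots,v_L$ be vectors of common length $R>0$, let $\omega_1,\dots,\omega_L\in[0,1]$, and let $s\ge1$. There are random $B_u\in\{0,1\}$ and $G\sim N(0,s^2R^2I)$ such that the law of $G'=G+\sum_u(B_u-\omega_u)v_u$ is within total variation distance $Le^{-s^2}$ of that of $G$.
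\end{lemma}

\begin{proof}
Total variation errors add, so it suffices to treat one vector $v$ and one weight $\omega$. The variable $Y=\langle G,v\rangle/R^2$ has the $N(0,s^2)$ density $f$. Define
\[
h(y)=\begin{cases}\sum_{i\ge0}\{f(y-i)-f(y-i-\omega)\},&y\le0,\\[2pt]\sum_{i\ge1}\{f(y+i-\omega)-f(y+i)\},&y>0.\end{cases}
\]
Monotonicity of $f$ on each half-line gives $0\le h\le f$. Set $B=1$ with probability $h(Y)/f(Y)$. Then $Y+B$ has density $f(y)-h(y)+h(y-1)$, which equals $f(y-\omega)$ outside $(0,1]$. On $(0,1]$, the difference is $\sum_{i\in\Z}\{f(y+i)-f(y+i-\omega)\}$. By Poisson summation, its modulus is at most $4\sum_{l\ge1}e^{-2\pi^2s^2l^2}\le e^{-s^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lp}(a)]
Since $0\in\cP$, assume $m=\lceil C_1\sqrt{ND}\log p\rceil$ for a large constant $C_1$. By Carath\'eodory's theorem,
\[
(n-m,M)=\sum_{u=1}^{N+1}\lambda_uv_u,\qquad v_u=(1,\chi(x_u)),\quad\lambda_u\ge0.
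\]
Apply Lemma \ref{lem-walk} to the fractional parts of the $\lambda_u$, with $s^2=\log(10N+10)$. The Gaussian variance is $\sigma^2\le CN\log p$. Let $X_0$ contain $\lfloor\lambda_u\rfloor+B_u$ copies of $x_u$. Its row count and table together equal $(n-m,M)+G'-G$.

Condition \eqref{eq-size} holds with $m_1=\lfloor m/8\rfloor$ in place of $m$. Apply Theorem \ref{th-main} with $m_1$ neutral rows to the table coordinates of $G$, and separately to those of $-G'$. With positive probability, both vectors are within $3^k$, entrywise, of the tables of datasets $X_1$ and $X_2$ with $m_1$ rows each. By Chebyshev's inequality, we may also require the first coordinates of $G$ and $G'$ to have modulus at most $m/4$.

At least $m/4$ of the $n$ rows then remain. The table $M-F(X_0)-F(X_1)-F(X_2)$ is integral for that number of rows, and its entries are at most $2\cdot3^k$ in modulus. Theorem \ref{th-main} with $\xi=0$ realizes it.
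\end{proof}

For part (b), a fractional dataset is constructed by deleting rows one at a time. The procedure resembles reverse iterative volume sampling (Derezi\'nski and Warmuth, 2018), but the remaining rows are moved to preserve the second moments.

\begin{proof}[Proof of Theorem \ref{th-lp}(b)]
Put $q=p+1$, $\tau=\eta/4$, and $n'=\lfloor(1-\tau)n\rfloor$. Add a constant covariate $x_0=1$, so that $M$ becomes the off-diagonal part of a symmetric $q\times q$ matrix. Take a distribution with table $M/\{(1-\eta)n\}$, and mix it with weight $\tau$ of the uniform distribution. The second moment matrix $\Sigma$ of the mixture satisfies $\Sigma\succeq\tau I$. Off the diagonal,
\[
M=\rho^2n'\Sigma,\qquad\rho^2=\frac{(1-\eta)n}{(1-\tau)n'}\le1-\frac\eta3.
\]
Some sample of $n^4$ sign vectors has a second moment matrix $\hat\Sigma$ within Frobenius distance $q/n^2$ of $\Sigma$. In particular, $\hat\Sigma\succeq(\tau/2)I$.

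Starting from this sample, maintain a $t\times q$ matrix $Y$ with rows $y_i$ and $Y^\top Y=t\hat\Sigma$. Decrease $t$ to $n'$, stopping if an entry exceeds two in modulus. Let $H=Y(Y^\top Y)^{-1}Y^\top$ and $\ell_i=H_{ii}$. Then $\ell_i\le8q/(\tau t)\le1/2$. Put
\[
\alpha_i=(1-\ell_i+\sqrt{1-\ell_i})^{-1}\le1,\qquad\omega=\sum_i\alpha_i^{-1}\in[2(t-q),2t].
\]
Choose $i$ with probability $1/(\omega\alpha_i)$, replace every row $y_l$ by
\[
\sqrt{1-1/t}\,(y_l+\alpha_iH_{li}y_i),
\]
and delete row $i$. The new Gram matrix is $(t-1)\hat\Sigma$, because
\[
\sum_{l\ne i}H_{li}y_l=(1-\ell_i)y_i,\quad\sum_{l\ne i}H_{li}^2=\ell_i(1-\ell_i),\quad(1-\ell_i)(2\alpha_i+\alpha_i^2\ell_i)=1.
\]

Follow one entry until its row is deleted. Since $HY=Y$, its conditional mean is multiplied by $\sqrt{1-1/t}\,(1+1/\omega)=1+O(q/t^2)$ at each step. Its centered increment is at most $Cq/(\tau t)$ in modulus, with conditional variance at most $Cq/(\tau t^2)$. The total drift is thus $O(q/n)$, and the total variance is $O(q/(\tau n))$. By Freedman's martingale inequality, the entry ever moves by more than $\eta/6$ with probability at most $2e^{-c\eta^3n/q}$. A union bound over the $n^4q$ entries shows that, for some outcome, the process reaches $n'$ with all entries at most $1+\eta/6$ in modulus.

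Let $Z$ consist of $\rho Y$ and $n-n'\ge\eta n/4$ neutral rows. Then $Z\in[-1,1]^{n\times q}$, and its pairwise margins are within one of $M$. Extend $M$ to an $n$-integral table on the $q$ covariates by taking $x_0\equiv1$. Singleton entries of a table of order two can be changed by multiples of four without affecting integrality. They can therefore be chosen within two of those of $F(Z)$.

Theorem \ref{th-main} now realizes the extended table. Multiplying each row by its entry $x_0$ preserves the pairwise margins and makes that column constant. The remaining $p$ columns have table $M$.
\end{proof}

\subsection{Proofs of Corollaries \ref{co-dp} and \ref{co-cohort}}

\begin{proof}[Proof of Corollary \ref{co-dp}]
Replacing one row changes $F(X)$ by at most $2\sqrt N$. Hence $F(X)+\xi$ is $\mu$-Gaussian differentially private (Dong et al., 2022). Let $X^*$ be the lexicographically first dataset with $n+m$ rows and table $[F(X)+\xi]_{n+m}$, or a fixed dataset if there is none. This is post-processing. Theorem \ref{th-main}, applied to $X$ with $m$ neutral rows appended, gives the stated probability.
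\end{proof}

\begin{proof}[Proof of Corollary \ref{co-cohort}]
Block $j$ of $F(X)-F(X')$ has the form $\Phi_j^\top u_j$. Here $\Phi_j$ contains the features of the preceding columns for the $2n-m$ rows, and $u_j$ is a vector of fresh uniform signs. The rows of $\Phi_j$ are independent and isotropic, with squared norm at most $D$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), $\|\Phi_j\|^2\le4n$ for all $j$ except with probability $pDe^{-cn/D}\le1/(mp)$.

Define $\xi$ by replacing block $j$ with zero whenever this bound fails for $j$. Then (A3) holds with $\sigma^2=4n$, and the hypothesis implies \eqref{eq-size}. Theorem \ref{th-main}, applied to $m$ neutral rows, shows that the $m$-integral table $F(X)-F(X')$ is $m$-realizable with probability at least $1-2/(mp)$.
\end{proof}

\end{document}
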